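# Strategyproof Allocation of Mixed Items among Any Number of Agents with Restricted Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized mechanisms for indivisible items with M-restricted additive valuations: an agent values each item at a public positive value, at a public negative value, or at zero. Sun and Chen (2024) treat chores for any number of agents and mixed items for two agents, and ask about goods and about more agents. For any number of agents, we give a polynomial-time mechanism that is strategyproof in expectation, allocates every item, maximizes utilitarian welfare and is ex-ante envy-free. Ex post, it is proportional up to one item and envy-free up to the addition or removal of four items, or two items when there are only goods. For at most three agents, or for chores alone, it is ex-post envy-free up to one item (EF1) and no coalition can increase its total expected utility. We also show that, for mixed items and $n$ agents, every Pareto optimal mechanism with this coalition property sometimes creates envy worth $\Omega(\sqrt n)$ items. Whether four items can be improved to EF1 for $n\ge4$ remains open.

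**Key words:** fair division; mechanism design; mixed items; strategyproofness; randomized rounding

## 1 Introduction

When courses, referee reports or shifts are distributed, the same task may be welcome to one person, immaterial to a second and a burden to a third. The size of a task is usually known, but each person's attitude towards it is private, and every task must be assigned. A lottery for this problem should reward honest reports, waste no value, and be fair both before and after it is drawn.

Sun and Chen (2024) model this situation by M-restricted additive valuations. Their main theorem concerns the case in which no value is positive. There, their mechanism $\mathsf{RandChore}$ is group-strategyproof in expectation, ex-ante envy-free, ex-post EF1 and welfare maximizing. Their mechanism $\mathsf{RandMixed}$ admits positive values, but only two agents. They leave open both the case of goods and the case of three or more agents. This motivates our question.

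> For mixed items and any number of agents, can a mechanism be strategyproof in expectation, efficient and ex-ante envy-free, while its ex-post envy is limited to a constant number of items?

Two natural candidates fail. The first is the rule behind both mechanisms of Sun and Chen, which gives equal chances of an item to all agents who value it most. We show that no lottery with these marginals has constant envy on all instances.

The second is the egalitarian rule, which is truthful for goods when unwanted items can be discarded. Suppose that two agents value $e_1$ at $1$, while $e_2$ is worth $1$ to agent 1 and $-1$ to agent 2. The egalitarian rule gives $e_1$ to agent 2. If agent 1 reports $0$ for $e_2$, efficiency still gives him $e_2$, and he now also gets half of $e_1$.

### 1.1 Main results

All our results assume M-restricted additive valuations.

Our main result, Theorem 5.1, answers the question affirmatively, where envy is measured by the number of items that must be added or removed. Four items suffice, and two suffice for goods. The mechanism is also ex-post proportional up to one item. It ignores goods that only one agent likes, and divides the other goods as evenly as possible subject to *nobody receiving more than half of any good*. This cap restores strategyproofness. It also permits a rounding through half-integral allocations that controls envy.

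On the domains of Sun and Chen, no guarantee is lost (Theorem 4.1). We obtain ex-post EF1 for three agents instead of two, with protection against coalitions instead of single agents. For chores alone we keep every guarantee of $\mathsf{RandChore}$. A classical scheduling rule also improves its egalitarian ratio from $2$ to $4/3$.

Theorem 3.1 shows that one property cannot be extended to many agents. Under $\mathsf{RandChore}$ no coalition can increase its total utility. For mixed items, this property and Pareto optimality force ex-post envy of $\Omega(\sqrt n)$ items.

We neither achieve nor rule out ex-post EF1 on all mixed instances with $n\ge4$.

### 1.2 Other related works

For general additive goods, Bu and Tao (2024) give mechanisms that are strategyproof in expectation. They achieve EF1 for two agents, and envy-freeness up to one addition and one removal for three. Connor et al. (2026) achieve envy-freeness up to $O(\sqrt n)$ removals for additive values of either sign. These mechanisms cover larger domains than ours but are not Pareto optimal. Pareto optimal, truthful and EF1 mechanisms are known for bi-valued goods (Bu and Tao, 2024) and bi-valued chores (Li et al., 2025), where all items share the same two values. Ma et al. (2026) obtain truthful maximin-share guarantees for goods. Without incentive constraints, Aziz et al. (2026) combine ex-ante envy-freeness with ex-post EF1 for mixed items, while Hosseini et al. (2026) and Lin et al. (2026) study restricted additive chores.

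Our fractional rule modifies the egalitarian rule for dichotomous preferences (Bogomolnaia and Moulin, 2004; Chen et al., 2013; Aziz and Ye, 2014). Chandramouli and Sethuraman (2011) study its incentives on networks. For goods *with free disposal*, that rule and the rounding of Aziz et al. (2024) already give envy-freeness up to one addition and one removal, a notion due to Barman and Krishnamurthy (2019). Bei et al. (2020) discuss the difficulty of dropping free disposal.

We also borrow the rounding theorem of Budish et al. (2013), and the view of a chore as $n-1$ exemptions (Bogomolnaia et al., 2017). Section 4 uses a greedy partition as in Aziz and Rey (2020), and reverses an order as in the double round-robin algorithm (Aziz et al., 2022). Our coalition property is related to bribe-proofness (Schummer, 2000). The hard instance replicates a sign matrix, as in Manurangsi and Meka (2026).

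### 1.3 Organization of the paper

Section 2 gives definitions and tools. Section 3 presents the impossibility result, whose two lemmas are proved in the appendix. Section 4 treats chores and three agents, Section 5 treats the general case, and Section 6 concludes.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $E$ of $m$ items. Each item $e$ has public rational numbers $v(e),c(e)>0$. Agent $i$ has a private additive valuation with $v_i(e)\in\{-c(e),0,v(e)\}$. Such valuations are called *M-restricted*, and reports have the same form. In the *chores domain*, types and reports are confined to $\{-c(e),0\}$. We extend $v$ and $c$ additively to sets. An allocation $(A_1,\dots,A_n)$ is a partition of $E$.

Fix a profile. Agent $i$ *likes* $e$ if $v_i(e)>0$, and $N_e$ is the set of agents who like $e$. An agent is a *top agent* for $e$ if nobody values $e$ more. The sets of *contested goods* and *common chores* are
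$$G=\{e:|N_e|\ge2\},\qquad C=\{e:v_i(e)<0\text{ for all }i\}.$$
For $X\subseteq E$, put $\phi(X)=v(X\cap G)-c(X\cap C)$.

### 2.1 Fractional and randomized allocations

A lottery over allocations implements the fractional allocation given by its marginal probabilities. A property holds *ex ante* if this fractional allocation has it, and *ex post* if every allocation in the support has it. The *equal split* divides every item equally among its top agents.

The next lemma is Theorem 1 of Budish et al. (2013), applied to two laminar families: the row prefixes together with the single entries, and the columns.

**Lemma 2.1** (Budish et al., 2013). *Let $z$ be a rational matrix with integer column sums. One can sample in polynomial time an integer matrix $\mathsf{Round}(z)$ with expectation $z$ and the same column sums, in which every entry and every prefix sum of a row is the floor or the ceiling of its counterpart in $z$.*

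We combine it with a standard summation by parts.

**Lemma 2.2.** *Let $w_1\ge\dots\ge w_k>0$, and suppose that all prefix sums of $\delta_1,\dots,\delta_k$ are at most $1$. If $s$ is the first index with $\delta_s>0$, then $\sum_t w_t\delta_t\le w_s$. If there is no such index, the sum is at most $0$.*

**Proof.** Put $w_{k+1}=0$. The sum equals $\sum_t(w_t-w_{t+1})(\delta_1+\dots+\delta_t)$. The prefix sums are at most $0$ before $s$ and at most $1$ from $s$ on. $\Box$

### 2.2 Strategyproofness

A mechanism is *strategyproof in expectation* (SPIE) if a truthful report maximizes an agent's expected utility, whatever the others report.

**Definition 2.3.** A mechanism is *collusion-proof* if, for every $S\subseteq N$ and all reports of the agents outside $S$, truthful reports by $S$ maximize the sum of the expected utilities of its members.

Collusion-proofness implies group-strategyproofness in expectation (GSPIE), which forbids a joint misreport that helps one member and hurts none. Sun and Chen (2024, Lemma 4.8) prove that $\mathsf{RandChore}$ is collusion-proof on the chores domain.

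### 2.3 Efficiency and fairness

An allocation is *Pareto optimal* (PO) if no other allocation helps some agent and hurts none. It is *UWM* if it maximizes the sum of utilities, and *EWM* if it maximizes the minimum utility.

An integral or fractional allocation is UWM exactly when items go only to top agents. On our domain this is also equivalent to PO. Indeed, moving an item from a non-top agent to a top agent hurts neither and helps at least one. A mechanism that always assigns items to top agents is therefore ex-ante and ex-post UWM and PO.

An allocation is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. It is *equitable* (EQ) if $v_i(A_i)\ge v_j(A_j)$ for all $i,j$. It is *proportional* (PROP) if $v_i(A_i)\ge v_i(E)/n$ for all $i$. EF1 and EQ1 require the respective inequality after deleting at most one item from $A_i\cup A_j$. PROP1 requires proportionality after adding at most one item to $A_i$ or removing at most one from it. EF implies PROP, and EF1 implies PROP1 (Aziz et al., 2022).

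**Definition 2.4.** An allocation is *envy-free up to $k$ additions or removals* ($\mathrm{EF}^{\pm k}$) if for all $i,j$ there are $X,Y\subseteq E$ with $|X\triangle A_i|+|Y\triangle A_j|\le k$ and $v_i(X)\ge v_i(Y)$.

This adapts the notion of Bu and Tao (2024) to mixed items. Every EF1 allocation is $\mathrm{EF}^{\pm1}$.

## 3 An impossibility result for collusion-proof mechanisms

In this section, $v(e)=c(e)=1$ for all items.

**Theorem 3.1.** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $m\ge n^2$. No collusion-proof and ex-post PO mechanism for values in $\{-1,0,1\}$ is ex-post $\mathrm{EF}^{\pm k}$ with $k<\gamma\sqrt n$.*

The proof rests on two lemmas. Call a profile *binary* if its values lie in $\{0,1\}$.

**Lemma 3.2.** *Let a mechanism for values in $\{-1,0,1\}$ be anonymous, collusion-proof and ex-post PO. On every binary profile, it gives item $e$ to each $i\in N_e$ with probability $1/|N_e|$.*

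**Lemma 3.3.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $m\ge n^2$, some binary profile has the following property. Every lottery with the marginals of Lemma 3.2 has in its support an allocation with $v_i(A_j)-v_i(A_i)\ge\gamma\sqrt n$ for some $i,j$.*

**Proof of Theorem 3.1.** Relabel the agents uniformly at random before running the mechanism. This makes it anonymous, and preserves collusion-proofness and the ex-post guarantees. Now apply the two lemmas, noting that one addition or removal changes envy by at most $1$. $\Box$

## 4 A randomized mechanism for chores or three agents

Although the equal split fails for many agents, it can be implemented by EF1 allocations when every item is liked by at most two agents or by all of them. This condition always holds if $n\le3$, and it holds on the chores domain.

**Algorithm 1:** $\mathsf{RandSplit}$

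1. Collect the reports. Give each item outside $G\cup C$ to a uniformly random top agent.
2. Start with $n$ empty bundles. Process the common chores and the goods liked by at least three agents in nonincreasing order of absolute value. Add each good to a bundle with the smallest $\phi$, and each chore to a bundle with the largest $\phi$.
3. Index the bundles so that $\phi(B_1)\le\dots\le\phi(B_n)$. Draw a uniformly random permutation $\sigma$, and give $B_{\sigma(i)}$ to agent $i$.
4. For each pair with $\sigma(i)<\sigma(j)$, deal the goods with $N_e=\{i,j\}$ alternately to $i$ and $j$. Use nonincreasing order of value and start with $i$.

**Theorem 4.1.** *For at most three agents with M-restricted valuations, and for any number of agents on the chores domain, $\mathsf{RandSplit}$ is collusion-proof, hence GSPIE, and satisfies the following.*

- *Fairness: ex-ante EF and PROP, and ex-post EF1 and PROP1.*
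- *Efficiency: ex-ante and ex-post UWM and PO.*

*On the chores domain it is also ex-ante EQ and EWM, ex-post EQ1, and ex-post a $4/3$-approximation of EWM.*

We first establish two propositions.

**Proposition 4.2.** *For every $n$, the equal split is EF. Moreover, under this rule, truthful reports maximize the total expected utility of a coalition from each single item.*

**Proof.** Fix an item and an agent. If he likes the item, he has a largest share of it. If he values it negatively, he has a smallest share. This proves EF.

For $S=N$, the second claim holds because the rule is UWM. Otherwise, let $a$ be the highest true value of the item in $S$, and let $b$ be the highest report outside $S$.

- If $a>b$, then $a\ge0$, and truthful reports yield $a$, which is the maximum possible.
- If $a<b$ or $a=b=0$, then $a\le0$, and truthful reports yield $0$, again the maximum possible.
- If $a=b>0$, suppose that $s$ members and $k$ outsiders like the item. Under any reports, these $s$ members receive it with total probability at most $s/(s+k)$. Truthful reports attain this bound and give nothing to the other members.
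- If $a=b<0$, truthful reports give the chore to $S$ with probability $|S|/n$. Any other reports on this item give it to $S$ with probability $1$. $\Box$

**Proposition 4.3.** *If every item is liked by at most two agents or by all agents, then $\mathsf{RandSplit}$ implements the equal split and is ex-post EF1.*

**Proof.** The marginals are correct because $\sigma$ is uniform.

All agents value the items of Step 2 according to $\phi$. That step maintains the following invariant: if $\phi(B_k)<\phi(B_l)$, then some good in $B_l$ or some chore in $B_k$ has absolute value at least $\phi(B_l)-\phi(B_k)$. Indeed, after a good is added to a lowest bundle, that bundle exceeds any other by at most the value of the good. No other positive gap grows. Adding a chore is symmetric.

Let $\sigma(i)<\sigma(j)$. Consider an item allocated in Step 1, or in Step 4 for a pair other than $\{i,j\}$. If one of $i,j$ holds it, he values it nonnegatively and the other values it nonpositively. Such items create no envy between them.

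Agent $i$ has no envy over the goods with $N_e=\{i,j\}$, so the invariant gives EF1 for him. Agent $j$ has no envy over the bundles of Step 2. His envy over the goods with $N_e=\{i,j\}$ disappears when the first of them is deleted. $\Box$

**Proof of Theorem 4.1.** Items go only to top agents, so the two propositions prove the first part.

On the chores domain, every agent has expected cost $c(C)/n$, and every fractional allocation has total cost at least $c(C)$. This gives ex-ante EQ and EWM. The realized utility of agent $i$ is $\phi(B_{\sigma(i)})$, so the invariant gives EQ1. Finally, Step 2 is the longest-processing-time rule. Its largest bundle cost is at most $4/3$ times that of any partition of $C$ into $n$ bundles (Graham, 1969). $\Box$

Goods and chores must be treated jointly in Step 2, even for two agents. Given one common good and one common chore, the round-robin step of $\mathsf{RandMixed}$ in the arXiv version of Sun and Chen (2024) assigns them to different agents, which violates EF1. Algorithm 1 also repairs this case.

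## 5 A randomized mechanism for mixed items and any number of agents

By Lemma 3.3, we must now depart from the equal split. We do so only on contested goods. Consider shares $x_{ig}$, for $i\in N$ and $g\in G$, satisfying
$$0\le x_{ig}\le\tfrac12,\qquad x_{ig}=0\ \text{ for } i\notin N_g,\qquad \sum_{i\in N}x_{ig}=1 .$$
These constraints are feasible because $|N_g|\ge2$. The *level* of agent $i$ is $\ell_i=\sum_{g\in G}v(g)x_{ig}$. A feasible $x$ that minimizes $\sum_i\ell_i^2$ is a *capped egalitarian division*. It satisfies
$$x_{jg}>0,\quad i\in N_g,\quad x_{ig}<\tfrac12\quad\Longrightarrow\quad \ell_j\le\ell_i, \tag{1}$$
since otherwise moving a little of $g$ from $j$ to $i$ would lower the objective. Write $\mu=c(C)/n$.

**Algorithm 2:** $\mathsf{RandCap}$

1. Collect the reports. If $n\le3$, or if no item is liked by more than two agents, run $\mathsf{RandSplit}$ and stop.
2. Give each item outside $G\cup C$ to a uniformly random top agent.
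3. Compute a capped egalitarian division $x$ of $G$.
4. Start with empty bundles $B_1,\dots,B_n$ and an empty pool $R$. Process the common chores in any order. Add a chore to a cheapest bundle if the cost of that bundle stays at most $\mu$. Otherwise, put it in $R$.
5. Lay the chores $e\in R$ end to end as intervals of length $c(e)$. Cut this line into consecutive pieces of lengths $\mu-c(B_1),\dots,\mu-c(B_n)$. Match the $n$ pairs of a bundle and its piece to the agents uniformly at random, and re-index so that agent $i$ has $B_i$. For $e\in R$, let $x_{ie}$ be the fraction of $e$ in his piece.
6. Put $w(e)=v(e)$ and $z_{ie}=x_{ie}$ for $e\in G$. Put $w(e)=c(e)$ and $z_{ie}=1-x_{ie}$ for $e\in R$. Order the columns of $z$ by nonincreasing $w$.
7. Sample $z'=\frac12\mathsf{Round}(2z)$, and then $z''=\mathsf{Round}(z')$. Give agent $i$ the bundle $B_i$, the goods $e\in G$ with $z''_{ie}=1$, and the chores $e\in R$ with $z''_{ie}=0$.

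**Theorem 5.1.** *For any number of agents with M-restricted valuations, $\mathsf{RandCap}$ runs in polynomial time, is SPIE, and satisfies the following.*

- *Fairness: ex-ante EF and PROP, and ex-post PROP1 and $\mathrm{EF}^{\pm4}$.*
- *Efficiency: ex-ante and ex-post UWM and PO.*

*If there is no common chore, and in particular for goods, it is ex-post $\mathrm{EF}^{\pm2}$. It is ex-post EF1 in each of the following cases:*

- *(a) $n\le3$;*
- *(b) no item is liked by more than two agents;*
- *(c) there is no common chore, and $v$ is constant on $G$.*

For $n\le3$ this follows from Theorem 4.1, so assume $n\ge4$. We first determine the marginals, and then prove the incentive and fairness guarantees.

The columns of $z$ sum to $1$ on $G$ and to $n-1$ on $R$. The matrix $z''$ has entries in $\{0,1\}$, the same column sums, and expectation $z$. Hence Step 7 assigns each item of $G\cup R$ to exactly one agent, and never to an agent with $x_{ie}=0$. The random matching in Step 5 gives each common chore to each agent with probability $1/n$.

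Thus the mechanism implements a capped egalitarian division on $G$ and the equal split elsewhere. This remains true when it stops in Step 1, because the cap forces equal halves of a good liked by exactly two agents. Items go only to top agents, which proves the efficiency claims.

### 5.1 Strategyproofness

**Lemma 5.2.** *Fix an agent $a$ and the reports of the others. Let $L$ be the set of items that $a$ truly likes. Let $x$ and $x'$ be capped egalitarian divisions for his true report and for another report, each extended by zeros to the uncontested items. Then*
$$\sum_{g\in L}v(g)x'_{ag}\le\ell_a,$$
*where $\ell_a$ is his level under $x$.*

**Proof.** Let $\ell'$ be the levels under $x'$. Put $\Delta_k=\ell'_k-\ell_k$ and $X=\{k:\Delta_k\ge\Delta_a\}$, so that $a\in X$. We claim that every item $g$ satisfies
$$\sum_{k\in X}(x'_{kg}-x_{kg})\le\begin{cases}0&\text{if }g\in L,\\ |X|\,x'_{ag}&\text{if }g\notin L.\end{cases}\tag{2}$$
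Let $d$ be the number of agents other than $a$ who like $g$.

*Case $d=0$.* The item is never contested, and both columns are zero.

*Case $d=1$.* The item is contested exactly when $a$ reports that he likes it, and it is then divided into halves. If $g\in L$, then $x'_{kg}\le x_{kg}$ for all $k$. If $g\notin L$, then $x_{kg}=0$ and $x'_{kg}\le x'_{ag}$ for all $k$. Either way, (2) holds.

*Case $d\ge2$.* Both columns sum to $1$. Suppose that (2) fails. Its left side is then positive, so some $j\notin X$ has $x'_{jg}<x_{jg}$, and some $k\in X$ has $x'_{kg}>x_{kg}$. If $g\notin L$, we can choose $k\ne a$, because the term of $a$ is at most $x'_{ag}$. Hence both $j$ and $k$ like $g$ in both profiles.

Since $x_{jg}>0$ and $x_{kg}<\frac12$, condition (1) gives $\ell_j\le\ell_k$. Since $x'_{kg}>0$ and $x'_{jg}<\frac12$, it gives $\ell'_k\le\ell'_j$. Therefore $\Delta_j\ge\Delta_k\ge\Delta_a$, contrary to $j\notin X$.

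This proves (2). Multiplying it by $v(g)$ and summing over $g$ gives
$$|X|\,\Delta_a\le\sum_{k\in X}\Delta_k\le|X|\sum_{g\notin L}v(g)x'_{ag}.$$
Hence $\ell'_a-\sum_{g\notin L}v(g)x'_{ag}\le\ell_a$, as required. $\Box$

**Proposition 5.3.** *$\mathsf{RandCap}$ is SPIE.*

**Proof.** Fix agent $a$ and the other reports. An item that no other agent likes follows the equal split whatever $a$ reports. By Proposition 4.2, the true report is optimal on each such item.

Under a misreport, $a$ receives each remaining item $g$ with probability $x'_{ag}$. His expected utility from these items is at most $\sum_{g\in L}v(g)x'_{ag}$, whereas the true report yields $\ell_a$. Lemma 5.2 completes the proof. $\Box$

### 5.2 Fairness

Let $p_i$ be the total value of the items that only agent $i$ likes. He always receives these items, so his expected utility is $p_i+\ell_i-\mu$.

**Proposition 5.4.** *$\mathsf{RandCap}$ is ex-ante EF and PROP.*

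**Proof.** For $j\ne i$, agent $i$ values the fractional bundle of $j$ at no more than
$$\sum_{g\in G:\,i\in N_g}v(g)x_{jg}-\mu .$$
If $\ell_j\le\ell_i$, the sum is at most $\ell_j\le\ell_i$. If $\ell_j>\ell_i$, then by (1) every nonzero term has $x_{ig}=\frac12\ge x_{jg}$. The sum is again at most $\ell_i$. $\Box$

If the mechanism stops in Step 1, all ex-post claims follow from Proposition 4.3. We therefore fix any outcome of Steps 2–7, and denote the resulting allocation by $(A_1,\dots,A_n)$.

**Lemma 5.5.** *For every agent $i$, there are sets $A_i^+$ and $A_i^-$ with*
$$\phi(A_i^+)\ge\ell_i-\mu\ge\phi(A_i^-).$$
*The set $A_i^+$ equals $A_i$, or arises from it by adding one contested good that $i$ likes or by removing one common chore. The set $A_i^-$ equals $A_i$, or arises from it by removing one contested good or by adding one common chore.*

**Proof.** Let $s,s',s''$ be corresponding prefix sums of row $i$ in $z,z',z''$. By Lemma 2.1,
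$$\lfloor s\rfloor\le\tfrac12\lfloor2s\rfloor\le s'\le\tfrac12\lceil2s\rceil\le\lceil s\rceil,\qquad\text{and so}\qquad \lfloor s\rfloor\le s''\le\lceil s\rceil. \tag{3}$$
Step 5 ensures $c(B_i)+\sum_{e\in R}c(e)x_{ie}=\mu$. Consequently,
$$\phi(A_i)-(\ell_i-\mu)=\sum_{e\in G\cup R}w(e)(z''_{ie}-z_{ie}).$$

Suppose that this quantity is negative. By (3) and Lemma 2.2, its absolute value is at most $w(e)$ for an item $e$ with $z_{ie}>z''_{ie}=0$. This item is a good that $i$ likes and does not hold, or a chore that he holds. Add or remove it to obtain $A_i^+$.

If the quantity is positive, it is likewise at most $w(e)$ for an item with $z''_{ie}=1$. This is a good that $i$ holds, or a chore that he does not hold. Remove or add it to obtain $A_i^-$. In the remaining cases, take $A_i$ itself. $\Box$

This lemma controls envy towards agents of lower or equal level. For agents of higher level, we use the cap and the intermediate matrix $z'$. Let $D_i=\{e\in R:x_{ie}>0\}$.

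**Lemma 5.6.** *Suppose that $\ell_i<\ell_j$, and let $T$ be the set of items in $A_j$ that $i$ likes. There is a set $T_0\subseteq T$ with $|T_0|\le1$ such that*
$$v(T\setminus T_0)\le v(A_i\cap G)+c(D_i\setminus A_i).$$

**Proof.** Each $g\in T$ is contested and has $x_{jg}>0$. By (1), $x_{ig}=\frac12$. The first rounding leaves this entry unchanged, so $z'_{ig}=\frac12$, while $z''_{ig}=0$.

Put $\delta_e=2(z'_{ie}-z''_{ie})$. Since $z'$ is half-integral, Lemma 2.1 shows that $\delta_e\in\{-1,0,1\}$ and that all prefix sums of $\delta$ are at most $1$. We have $\delta_g=1$ on $T$. If $\delta_e=-1$, then $z'_{ie}=\frac12$ and $z''_{ie}=1$, so $e$ lies in $A_i\cap G$ or in $D_i\setminus A_i$.

Replace the positive entries of $\delta$ outside $T$ by $0$. No prefix sum increases. Lemma 2.2 now gives the inequality, with $T_0$ consisting of the first item of $T$ if $T$ is nonempty. $\Box$

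**Proposition 5.7.** *$\mathsf{RandCap}$ has the ex-post fairness guarantees of Theorem 5.1.*

**Proof.** By Lemma 5.5 and Proposition 5.4,
$$v_i(A_i^+)=p_i+\phi(A_i^+)\ge p_i+\ell_i-\mu\ge v_i(E)/n .$$
This proves PROP1. Now fix $j\ne i$.

*Case $\ell_i\ge\ell_j$.* Agent $i$ likes no item of $A_j\setminus G$. Therefore
$$v_i(A_i^+)\ge\ell_i-\mu\ge\ell_j-\mu\ge\phi(A_j^-)\ge v_i(A_j^-),$$
and two changes suffice.

*Case $\ell_i<\ell_j$.* When a chore $e$ entered the pool, it did not fit into a cheapest bundle. Bundle costs only grow, so $c(e)>\mu-c(B_i)$. The piece of agent $i$ is thus shorter than every chore in $R$, which gives $|D_i|\le2$.

Let $B_0$ consist of the last chore added to $B_i$, or be empty if $B_i$ is empty. The rule of Step 4 gives $c(B_i\setminus B_0)\le c(B_j)$. By Lemma 5.6,
$$\begin{aligned}
v_i\big((A_j\setminus T_0)\cup(D_i\setminus A_i)\big)&\le v(T\setminus T_0)-c(D_i\setminus A_i)-c(B_j)\\
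&\le v(A_i\cap G)-c(B_i\setminus B_0)\\
&\le v_i\big(A_i\setminus(D_i\cup B_0)\big).
\end{aligned}$$
The last step uses $A_i\cap R\subseteq D_i$. The number of changes is at most $|T_0|+|D_i|+|B_0|\le4$.

This proves $\mathrm{EF}^{\pm4}$. If $C=\emptyset$, the second case needs only the removal of $T_0$. The first case then adds at most one good to $A_i$ and removes at most one from $A_j$. This proves $\mathrm{EF}^{\pm2}$.

In case (c), it remains to prove EF1 when $\ell_i\ge\ell_j$. Let $\nu$ be the common value of the contested goods. Applying (3) to full rows gives
$$|A_j\cap G|\le\lceil\ell_j/\nu\rceil\le\lfloor\ell_i/\nu\rfloor+1\le|A_i\cap G|+1 .$$
So any envy of $i$ disappears when one good that he likes is removed from $A_j$. $\Box$

Step 3 is a convex quadratic program with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1980). Step 7 takes polynomial time by Lemma 2.1, and the other steps are elementary. This completes the proof of Theorem 5.1.

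### 5.3 A guarantee without added items

Definition 2.4 allows the addition of items from outside the two bundles, and these may be large. A variant of the mechanism avoids this, although we do not claim PROP1 for it. Let $\eta_{ij}\ge0$ be the largest decrease in $v_i(A_j)-v_i(A_i)$ obtainable by deleting at most one item from $A_i\cup A_j$. EF1 says that the envy of $i$ towards $j$ is at most $\eta_{ij}$.

**Proposition 5.8.** *For any number of agents with M-restricted valuations, there is a polynomial-time mechanism that is SPIE, ex-ante EF, and ex-ante and ex-post UWM, and that always satisfies $v_i(A_j)-v_i(A_i)\le9\eta_{ij}$ for all $i,j$.*

**Proof.** Define the public classes $E_k=\{e:2^{k-1}<v(e)\le2^k\}$ for $k\in\mathbb Z$. Run Steps 3, 6 and 7 of Algorithm 2 separately on each nonempty $G\cap E_k$, without chores. Allocate $E\setminus G$ by $\mathsf{RandSplit}$. The proofs of SPIE, ex-ante EF and UWM apply to each class, and the inequalities add up.

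By Proposition 4.3, the items outside $G$ contribute at most $\eta_{ij}$ to the envy. By the proof of Proposition 5.7, the goods in $G\cap E_k$ contribute at most $2\cdot2^k$. They contribute at most $0$ if $A_j$ contains none of them that $i$ likes.

Let $k^*$ be the highest class in which $A_j$ contains such a good. If there is none, we are done. Otherwise $\eta_{ij}>2^{k^*-1}$, and the classes together contribute at most $4\cdot2^{k^*}<8\eta_{ij}$. $\Box$

## 6 Conclusions

For M-restricted valuations and any number of agents, strategyproofness in expectation, maximum utilitarian welfare and ex-ante envy-freeness are compatible with ex-post PROP1 and $\mathrm{EF}^{\pm4}$. Collusion-proofness and EF1 can be added for three agents or for chores alone. For mixed items in general, collusion-proofness and Pareto optimality exclude every constant bound on envy.

The main open question is whether SPIE, PO and ex-post EF1 are compatible for $n\ge4$, even for goods alone. It is also open whether constant envy is possible under GSPIE, since Theorem 3.1 uses the stronger property of Definition 2.3.

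## Appendix

### A.1 Proof of Lemma 3.2

Fix an item $e$ and all values of the other items. A *pattern* specifies the values of $e$. For $B\subseteq N$, pattern $B$ has value $1$ on $B$ and $0$ elsewhere. In patterns $i^+$ and $i^0$, agent $i$ has value $1$ and $0$ respectively, and all other agents have value $-1$.

Let $r_j(\tau)$ be the expected utility of agent $j$ from $E\setminus\{e\}$ under pattern $\tau$. Since PO implies UWM, the sum $\sum_j r_j(\tau)$ does not depend on $\tau$. We first show that $r(B)=r(\emptyset)$ for every $B$.

We use the following observation. Suppose that:

- the patterns $\tau$ and $\tau'$ agree at $j$;
- every top agent under $\tau'$ is a top agent under $\tau$;
- agent $j$ has the same expected utility from $e$ under both patterns.

Then
$$r_j(\tau)\le r_j(\tau').\tag{4}$$
Indeed, if $\tau$ is true, the coalition $N\setminus\{j\}$ can report $\tau'$ without changing the true total welfare. The coalition cannot gain, so $j$ cannot lose.

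For every agent $i$,
$$r_i(\emptyset)\le r_i(i^0)\le r_i(i^+)\le r_i(\{i\}).$$
The outer inequalities are instances of (4). The middle one is SPIE at the true pattern $i^+$, since $i$ receives $e$ under both reports. For $j\ne i$, (4) also gives $r_j(\emptyset)\le r_j(\{i\})$. The sum of the coordinates is constant, so $r(\{i\})=r(\emptyset)$.

Now let $|B|\ge2$, fix any $j$, and choose $i\in B\setminus\{j\}$. Then
$$r_j(B)\le r_j(B\setminus\{j\})\le r_j(\{i\})=r_j(\emptyset).$$
The first inequality is SPIE for an agent $j$ who values $e$ at $0$, and the second is (4). The constant sum again gives $r(B)=r(\emptyset)$.

We finish by induction on the number $k$ of items that somebody likes. For $k\le1$, the claim follows from PO and anonymity. Let $k\ge2$. For an agent $i$ and a liked item $e$, let $\varepsilon_{ie}$ be his expected utility from $e$ minus his utility from $e$ under the equal split.

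Setting all values of $e$ to zero does not change his expected utility from the other items. The induction hypothesis therefore gives $\sum_{f\ne e}\varepsilon_{if}=0$, where $f$ ranges over the liked items. Summing over $e$ yields $(k-1)\sum_f\varepsilon_{if}=0$. Hence every $\varepsilon_{ie}$ is zero. $\Box$

### A.2 Proof of Lemma 3.3

We need a standard embedding fact. There is an integer constant $\lambda$ such that, for every $p\ge1$ and $q=\lambda p$, some vectors $h_1,\dots,h_q\in\{-1,1\}^p$ satisfy
$$F(y):=\frac1q\sum_{s=1}^q|\langle h_s,y\rangle|\ge\frac14\|y\|_2\qquad\text{for all }y\in\mathbb R^p.\tag{5}$$

To see this, choose all signs independently and uniformly. For a unit vector $y$, the variable $\langle h_s,y\rangle$ has second moment $1$ and fourth moment at most $3$. Its mean absolute value therefore lies in $[1/\sqrt3,1]$. It is also sub-Gaussian with an absolute constant. Hoeffding's inequality for sub-Gaussian variables gives $\Pr[F(y)\notin[\frac12,2]]\le2e^{-\beta q}$ for an absolute constant $\beta>0$.

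The unit sphere has a $\frac1{10}$-net of at most $21^p$ points (see Vershynin, 2018, for both facts). For large $\lambda$, some choice of signs thus has $\frac12\le F\le2$ on the whole net. Since $F$ is a seminorm, its maximum on the sphere is at most $20/9$. Its minimum there is at least $\frac12-\frac29>\frac14$. This proves (5).

*The profile.* Let $p=\lfloor n/(2\lambda)\rfloor$, $q=\lambda p$, $r=n-q\ge n/2$ and $t=\lfloor r/2\rfloor$. Form $p$ groups of $t$ goods each, and let all other items be worth $0$ to everyone. Agent $s\le q$ likes the goods of group $u$ exactly when $h_{su}=1$. The remaining $r$ agents, who form a set $J$, like the goods of all groups.

Take a lottery with the stated marginals, and let $K\ge0$ be the largest envy in its support. For $j\in J$, let $a_j\in\mathbb Z^p$ count the goods that $j$ receives from each group.

*The vectors $a_j$ are close.* Fix $s\le q$ and $j,j'\in J$. Agents $s$ and $j$ have the same probability of receiving each good that $s$ likes. Hence $v_s(A_s)+K-v_s(A_j)$ is nonnegative and has mean $K$. The same holds for $j'$, and so
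$$\mathbb E\,|v_s(A_j)-v_s(A_{j'})|\le2K .$$
Agents $j$ and $j'$ have the same valuation, so $\|a_j\|_1$ and $\|a_{j'}\|_1$ always differ by at most $K$. Since $\langle h_s,a_j\rangle=2v_s(A_j)-\|a_j\|_1$, we obtain $\mathbb E\,|\langle h_s,a_j-a_{j'}\rangle|\le5K$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\|a_j-a_{j'}\|_1\le20K\sqrt p.\tag{6}$$

*The vectors $a_j$ are far apart on average.* A group $u$ has at most $r/2$ goods, so at least $r/2$ agents of $J$ receive none of them. Summing over ordered pairs gives
$$\sum_{j,j'\in J}|a_{ju}-a_{j'u}|\ge r\sum_{j\in J}a_{ju}.$$
Each good goes to $J$ with probability at least $r/n\ge\frac12$. Therefore
$$\sum_{j,j'\in J}\mathbb E\,\|a_j-a_{j'}\|_1\ge prt/2 .$$
Together with (6) and $t\ge r/3$, this yields
$$K\ge\frac{t\sqrt p}{40r}\ge\frac{\sqrt p}{120}=\Omega(\sqrt n).\qquad\Box$$
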